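\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{{\rm e}}
\newcommand{\dz}[1]{\|#1\|_{\mathbb Z}}

\title{\large Optimal Convergence Rate of a Modal Observer \\ for a Flexible Beam with a Shaker and Strain Gauges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
The paper deals with the Luenberger observer proposed by Zuyev and Kalosha for the $N$-mode Galerkin model of a homogeneous hinged beam with an attached shaker. The output consists of the shaker displacement and the readings of $r$ point strain gauges, and each sensor has its own positive gain.
We ask how fast this observer can converge when the gains and the positions of the gauges are chosen in the best way for the given $N$.
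For large $N$, the optimal exponential rate is found up to constant factors, for every fixed $r$ and every position of the shaker.
If the relative position of the shaker is a badly approximable number, the rate is of order $N^{-6}$ without gauges and $(\ln N)^{-3/7}$ with one gauge.
If it is rational, these rates are replaced by $0$ and $(\ln N)^{-1/2}$.
For every position of the shaker, two is the least number of gauges that allows a rate bounded away from zero.
Explicit designs of optimal order are given, with the gauges at distances of order $1/N$ from a hinge.
Finally, the two-gauge observer is driven by the exact outputs of the freely vibrating beam. Its steady mean square error on the retained modes is shown to be at most of order $1/N$ times the energy of the neglected modes.
\end{abstract}

\section{Introduction}
Observers for flexible structures are usually built on a model with finitely many modes of vibration. The designer chooses the number of modes, the positions of the sensors, and the gains. It is therefore of interest to know whether a more accurate model must be paid for by a slower observer.

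Zuyev and Kalosha~\cite{ZK2021} considered a hinged Euler--Bernoulli beam with a shaker, observed through the shaker displacement and several strain gauges. For any number $N$ of modes, they constructed an explicit observer with one arbitrary positive gain per sensor and proved its exponential convergence under an observability condition. Infinite-dimensional versions were treated in~\cite{ZK2022,ZK2024}. The simulations in~\cite{ZK2022} show a slower decay for $N=40$ than for $N=16$, and a polynomial decay estimate is given in~\cite{ZK2024} for one bounded output with a fixed gain. In these works the sensors and the gains are prescribed.

Several neighboring problems are well studied. The decay rate of a beam with a fixed point damper depends on arithmetic properties of its position~\cite{AT2000}; see~\cite{CPSST} for a general resolvent approach to non-uniform stability. A beam can be exponentially stabilized by a bending moment at its end~\cite{CKMWW}. Approximation of the spectral abscissa by modal projections is analyzed in~\cite{AC2017}, where the highest computed frequencies are discarded. Positions and viscosities of point dampers are optimized in~\cite{TV2025,TT2026} for criteria given by the trace of a solution of the Lyapunov equation. In cable dynamics, the largest damping attainable in a given mode is estimated by the frequency shift caused by locking the damper~\cite{KH2005,MJ2007}, and we borrow this idea for our upper bounds. To our knowledge, the best decay rate over all positions and gains has not been determined as a function of $N$.

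In the present paper, we solve this problem, up to constant factors and for large $N$, within the family of observers of~\cite{ZK2021}. If the gauges stay away from the hinges, then the rate is bounded by a negative power of $N$, whatever the gains are. Gauges that approach a hinge as $N$ grows do much better. With one gauge the optimal rate still tends to zero, but its order lies between $(\ln N)^{-1/2}$ and $(\ln N)^{-2/5}$. It equals $(\ln N)^{-3/7+o(1)}$ for almost every position of the shaker. With two gauges the rate can be kept bounded away from zero.

The logarithm is produced by the truncation. A gauge couples each mode to the others, and the contributions of the lower and the higher neighbors nearly cancel. The last retained mode has neighbors on one side only, and their contributions add up to a harmonic sum. This forces the gain of a single gauge to be too small for the lowest modes, which are then left to the displacement sensor.

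The model and the optimization problem are stated in section~2, and the eigenfunctions are studied in section~3. Section~4 gives a variational description of the decay rate that is uniform in the gains. The coupling between the modes is estimated in section~5. The main result (Theorem~1) is proved in section~6, and the influence of the neglected modes is discussed in section~7.

\section{Flexible beam with a shaker and its modal observer}
We choose the units so that the length, the linear density, and the bending stiffness of the beam are equal to $1$. The shaker has mass $m>0$ and stiffness $\varkappa>0$. It is attached at $x=a\in(0,1)$, and we put $b=1-a$. The free oscillations of the deflection $w(x,t)$ lead to the spectral problem~\cite{ZK2021}
\begin{equation}\label{spectral}
\begin{gathered}
W''''=\lambda W\quad\text{on }(0,1)\setminus\{a\},\qquad W\in C^2[0,1],\\
W(0)=W(1)=W''(0)=W''(1)=0,\\
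W'''(a-0)-W'''(a+0)=(\varkappa-m\lambda)W(a).
\end{gathered}
\end{equation}
This is the eigenvalue problem of a positive self-adjoint operator $\cal L$ with compact resolvent. The operator is defined by the form $\int_0^1(u'')^2dx+\varkappa u(a)^2$ on $H^2\cap H^1_0$, with respect to the squared norm $\int_0^1u^2dx+mu(a)^2$. Let $W_1,W_2,\dots$ be its real orthonormal eigenfunctions, and let $\lambda_j=\omega_j^2=\mu_j^4$ be the eigenvalues in nondecreasing order. We do not assume that they are distinct.

The outputs are $y_0=w(a,t)$ and $y_s=w''(l_s,t)$, $s=1,\dots,r$, where $l_s\in(0,1)$. For $w=\sum_{j=1}^Nq_j(t)W_j(x)$, we have $\dot q_j=p_j$, $\dot p_j=-\lambda_jq_j$, and
$$
y_s=\sum_{j=1}^Nc_{sj}\omega_jq_j,\qquad c_{0j}=\frac{W_j(a)}{\omega_j},\quad c_{sj}=\frac{W_j''(l_s)}{\omega_j}\quad(s\ge1).
$$
In this notation, the observer of~\cite[Theorem~1]{ZK2021} with gains $\gamma_0,\dots,\gamma_r>0$ is
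\begin{equation}\label{observer}
\dot{\bar q}_j=\bar p_j+\sum_{s=0}^r\frac{\gamma_sc_{sj}}{\omega_j}\Bigl(y_s-\sum_{n=1}^Nc_{sn}\omega_n\bar q_n\Bigr),\quad \dot{\bar p}_j=-\lambda_j\bar q_j,\quad j=1,\dots,N.
\end{equation}
We omit the control inputs, since they cancel in the error equation. Put $\xi_j=\omega_j(q_j-\bar q_j)$, $\eta_j=p_j-\bar p_j$, and $e=(\xi,\eta)$, so that $\frac12\|e\|^2$ is the energy of the error. Then
\begin{equation}\label{error}
\dot e={\cal A}e,\qquad {\cal A}=S-GG^T,\qquad S=\begin{pmatrix}0&\Omega\\-\Omega&0\end{pmatrix},
\end{equation}
where $\Omega={\rm diag}(\omega_1,\dots,\omega_N)$, the columns of $G$ are $(\sqrt{\gamma_s}\,c_s,0)$, and $c_s=(c_{s1},\dots,c_{sN})^T$. The decay rate and its optimal value are
$$
\sigma=-\max\{\re z:\ z\in{\rm spec}\,{\cal A}\}\ge0,\qquad
\sigma_N(r)=\sup_{l_1,\dots,l_r\in(0,1)}\ \sup_{\gamma_0,\dots,\gamma_r>0}\sigma .
$$

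We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le CY$ with a constant that depends only on $a,m,\varkappa,r$. The notation $X\asymp Y$ means that $X\lesssim Y\lesssim X$. In particular, {\em the constants do not depend on $N$, on the gains, or on the positions of the gauges}. Throughout the paper, $N$ exceeds a threshold that depends only on $a,m,\varkappa,r$. We put
$$
L=\ln N,\qquad d_s=\min(l_s,1-l_s),\qquad \dz{x}={\rm dist}(x,\mathbb Z).
$$

\section{Spectral problem}
The distribution of the eigenvalues of~\eqref{spectral} was investigated in~\cite{KZB2021}. We also need the amplitudes of the eigenfunctions and their mean value.

\medskip
{\bf Lemma~1.}
{\em There is a $j_0\ge2$ such that, for $j\ge j_0$, the eigenvalue $\lambda_j$ is simple and the following holds.

{\rm(i)} $\pi(j-1)<\mu_j\le\pi j$, $\ \mu_{j+1}-\mu_j\asymp1$, and $\pi j-\mu_j\lesssim\dz{ja}$.

{\rm(ii)} The eigenfunction has the form
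\begin{equation}\label{eigf}
W_j(x)=\begin{cases}A_j\sin\mu_jx+Q_j\dfrac{\sinh\mu_jx}{\sinh\mu_ja},&x\le a,\\[3mm]
B_j\sin\mu_j(1-x)+Q_j\dfrac{\sinh\mu_j(1-x)}{\sinh\mu_jb},&x\ge a,\end{cases}
\end{equation}
where $|A_j|\asymp|B_j|\asymp1$, $|Q_j|\lesssim\dz{ja}$, and $|W_j(a)|\asymp\dz{ja}/j$.

{\rm(iii)} $\sum_{j=p}^q(A_j^2-2)=O\bigl(1+\ln(q/p)\bigr)$ for $j_0\le p\le q$, and the same is true for $B_j$.}

\medskip
{\bf Proof.}
Let $W$ be a real eigenfunction with $\lambda=\mu^4$ large. The boundary conditions and the continuity of $W$ and $W''$ give the form~\eqref{eigf} with $A\sin\mu a=B\sin\mu b$. Put $h=\coth\mu a+\coth\mu b$. The conditions on $W'$ and $W'''$ read
$$
A\cos\mu a+B\cos\mu b=-hQ,\qquad 2h\mu^3Q=(\varkappa-m\mu^4)(A\sin\mu a+Q).
$$
Hence
\begin{equation}\label{Q}
Q=-\theta A\sin\mu a,\quad W(a)=(1-\theta)A\sin\mu a,\quad \theta=\frac{m\mu^4-\varkappa}{m\mu^4-\varkappa+2h\mu^3}.
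\end{equation}
Here $1-\theta\asymp1/\mu$, and $\beta(\mu)=h\theta$ satisfies $\beta=2+O(\mu^{-1})$, $\beta'=O(\mu^{-2})$. The two remaining equations for $A$ and $B$ are equivalent to
$$
A(\E^{i\mu a}-\beta\sin\mu a)=-B\E^{-i\mu b}.
$$
For $\beta\in[1,3]$, write $\E^{it}-\beta\sin t=\varrho\,\E^{i\psi}$ with smooth $\varrho(t,\beta)\asymp1$ and $\psi(t,\beta)$, $\psi(0,\beta)=0$. Then $\partial_t\psi=\varrho^{-2}$ and $\cot\psi=\cot t-\beta$. The difference $\psi-t$ is $\pi$-periodic, lies in $[0,\pi)$, and vanishes exactly on $\pi\mathbb Z$. Thus the large eigenvalues are simple, $|B|=\varrho|A|$, and the characteristic equation is
$$
\Phi(\mu):=\psi(\mu a,\beta(\mu))+\mu b\in\pi\mathbb Z,\qquad \Phi'=a\varrho^{-2}+b+O(\mu^{-2})\asymp1.
$$
In particular, $\Phi(\mu_j)=\pi(j+n)$ for a fixed integer $n$ and all large $j$.

For $\lambda>\varkappa/m$, the form $\int_0^1((u'')^2-\lambda u^2)dx+(\varkappa-m\lambda)u(a)^2$ is a negative rank one perturbation of the form of the beam without a shaker. Comparing their negative indices gives $\pi(j-1)\le\mu_j\le\pi j$. Since $0\le\Phi(\mu)-\mu<\pi$, we get $n\in\{-1,0\}$. If $n=-1$, then $\Phi(\mu_j)=\mu_j=\pi(j-1)$, so $(j-1)a\in\mathbb Z$ for all large $j$, which is impossible. Hence $\Phi(\mu_j)=\pi j$.

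For $t=\mu_ja$, this gives $\pi ja=a\psi(t,\beta)+bt$. For fixed $\beta$, the right-hand side is an increasing, uniformly bi-Lipschitz function of $t$ that fixes each point of $\pi\mathbb Z$. Therefore $|\sin\mu_ja|\asymp\dz{ja}$. Also $\pi j-\mu_j=\psi-t\lesssim|\sin t|$. The normalization of $W_j$ gives $aA_j^2+bB_j^2=2+O(1/j)$. Together with~\eqref{Q}, this proves (i) and (ii).

To prove (iii), put $\Phi_0(\mu)=\psi(\mu a,2)+\mu b$ and define $\nu_j$ by $\Phi_0(\nu_j)=\pi j$. Then $\mu_j-\nu_j=O(1/j)$, and the normalization gives
\begin{equation}\label{Bj}
B_j^2=\frac2{\Phi_0'(\nu_j)}+O(1/j).
\end{equation}
The function $\Theta=\E^{2i\Phi_0}$ has the meromorphic extension
$$
\Theta(\mu)=\E^{2i\mu b}\,\frac{(1+i)Z-i}{1-i+iZ},\qquad Z=\E^{2i\mu a}.
$$
The fraction is an automorphism of the unit disk. Hence $|\Theta|\le\E^{-2b\im\mu}$ and $|\Theta'|\lesssim1$ for $\im\mu\ge0$. The function $K=i(\Theta+1)/(\Theta-1)$ equals $\cot\Phi_0$ on the real axis, so $K(\bar\mu)=\overline{K(\mu)}$. Its poles are the points $\nu_j$, $j\in\mathbb Z$, with residues $1/\Phi_0'(\nu_j)$.

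Let $\Phi_0(T_1)=\pi(p-\frac12)$ and $\Phi_0(T_2)=\pi(q+\frac12)$, so that $\Theta(T_1)=\Theta(T_2)=-1$. On the vertical half-lines above $T_1$ and $T_2$, the two bounds for $\Theta$ give $|\Theta-1|\gtrsim1$, and thus $K=-i+O(\E^{-2b\im\mu})$. Integrate $K$ over the boundary of the rectangle $[T_1,T_2]\times[-Y,Y]$ and let $Y\to\infty$. The horizontal sides give $2i(T_2-T_1)$, and the vertical sides together give $O(1)$. Consequently,
$$
\sum_{j=p}^q\frac1{\Phi_0'(\nu_j)}=\frac{T_2-T_1}\pi+O(1)=q-p+O(1).
$$
With~\eqref{Bj}, this proves (iii) for $B_j$. The reflection $x\mapsto1-x$ gives it for $A_j$.
$\square$

\medskip
Lemma~1 shows that $|W_j''|\lesssim j^2$ and $|W_j'''|\lesssim j^3$. As $W_j''$ vanishes at the hinges, we have, for all $j\ge1$ and $s\ge1$,
\begin{equation}\label{c1}
|c_{0j}|\lesssim j^{-3},\qquad |c_{sj}|\lesssim\min(1,jd_s).
\end{equation}
For $j\ge j_0$ and $s\ge 1$, it also gives
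\begin{gather}
|c_{0j}|\asymp\dz{ja}\,j^{-3},\qquad |c_{sj}|\lesssim\dz{ja}+\dz{jl_s},\label{c2}\\
c_{sj}=-A_j\sin\mu_jl_s+O(l_s\E^{-aj})\quad\text{if }l_s\le a/2.\label{c3}
\end{gather}

\section{Variational form of the decay rate}
By a {\em forced oscillation} we mean a triple $\tau\ge0$, $f\in\mathbb C^{r+1}$, $e=(\xi,\eta)\in\mathbb C^{2N}\setminus\{0\}$ such that
\begin{equation}\label{forced}
i\tau\xi-\Omega\eta=-\sum_{s=0}^rf_sc_s,\qquad i\tau\eta+\Omega\xi=0.
\end{equation}
These equations do not contain the gains. We define the {\em cost} of the oscillation by
$$
P=\sum_{s=0}^r\Bigl(\gamma_s|c_s^T\xi|^2+\frac{|f_s|^2}{\gamma_s}\Bigr),
$$
and denote by $\cal E$ the infimum of $P/\|e\|^2$ over all forced oscillations. The next lemma is in the spirit of the resolvent tests for operators with finite defect~\cite{BN1999}. What matters here is the uniformity of its constants.

\medskip
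{\bf Lemma~2.}
{\em We have ${\cal E}\le\sigma\lesssim\min(1,{\cal E})$. Moreover, there is an $\alpha>0$, depending only on $a,m,\varkappa,r$, such that all solutions of~\eqref{error} satisfy}
\begin{equation}\label{decay}
\|e(t)\|\le\E^{\pi/2-\alpha\sigma t}\|e(0)\|,\qquad t\ge0.
\end{equation}

{\bf Proof.}
Put $\phi_s=f_s/\sqrt{\gamma_s}$ and $v=G^Te-\phi$. System~\eqref{forced} means that $(i\tau-S)e=-G\phi$ or, equivalently,
\begin{equation}\label{ev}
(i\tau-{\cal A})e=Gv.
\end{equation}
Since $i\tau-S$ is skew-Hermitian, $\re\langle\phi,G^Te\rangle=0$, and so $P=\|v\|^2$. If $\sigma=0$, then an eigenvector of $\cal A$ solves~\eqref{ev} with $v=0$. In this case ${\cal E}=0$, and~\eqref{decay} holds because $\cal A$ is dissipative.

Let $\sigma>0$ and $R=(i\tau-{\cal A})^{-1}$. The Hermitian part of $R$ is $\re R=RG(RG)^*\ge0$. Hence
$$
1/{\cal E}=\sup_{\tau\ge0}\|RG\|^2=\sup_{\tau\ge0}\|\re R\|.
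$$
If $e$ is a unit eigenvector with the eigenvalue $-\sigma+i\tau$, $\tau\ge0$, then $\langle Re,e\rangle=1/\sigma$. This proves ${\cal E}\le\sigma$.

Each eigenvalue $z$ of $\cal A$ has $\re z\le-\sigma$, so $\re(i\tau-z)^{-1}\le2\re(\sigma+i\tau-z)^{-1}$ for all real $\tau$. The resolvents of $\cal A$ and $S$ at the point $\sigma+i\tau$ have norms at most $1/\sigma$, and their difference has rank at most $r+1$. Therefore
\begin{equation}\label{trace}
\tr\re R\le2\re\tr(\sigma+i\tau-{\cal A})^{-1}\le\frac{4(r+1)}\sigma+2\sum_{j,\pm}\frac{\sigma}{\sigma^2+(\tau\pm\omega_j)^2}.
\end{equation}
By Lemma~1, the last sum is $O(1+1/\sigma)$ for all $\tau$, and it is $O(\sigma^{-1/2})$ for $\tau=0$.

Take an orthonormal basis in which $R$ is upper triangular. The diagonal entries have moduli at most $1/\sigma$, and the entries above the diagonal are twice those of $\re R$. The Frobenius norm of $\re R\ge0$ does not exceed its trace, so
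\begin{equation}\label{schur}
\|R\|\le1/\sigma+2\tr\re R.
\end{equation}
Since ${\cal A}(0,\eta)=(\Omega\eta,0)$, we have $\|R\|\ge1/\omega_1$ at $\tau=0$. Thus $1\lesssim\sigma^{-1}+\sigma^{-1/2}$, that is, $\sigma\lesssim1$. Now~\eqref{trace} and~\eqref{schur} give $\|R\|\lesssim1/\sigma$ for all real $\tau$, whence $\sigma\lesssim{\cal E}$.

Finally, Wei's theorem~\cite[Theorem~1.3]{Wei} states that an m-dissipative operator $\cal A$ satisfies $\|\E^{t\cal A}\|\le\E^{\pi/2-t\Psi}$, where $\Psi=\inf\{\|(i\tau-{\cal A})e\|:\tau\in\mathbb R,\ \|e\|=1\}$. We have shown that $\Psi\gtrsim\sigma$, and~\eqref{decay} follows.
$\square$

\section{Forced oscillations of the Galerkin system}
Fix $\delta\in(0,1)$ smaller than half the infimum of the distances between distinct numbers among $0,\mu_1,\mu_2,\dots$. Let $\tau=\mu^2$, $\mu\ge0$. An index $j\le N$ is called {\em resonant} if $|\mu_j-\mu|\le\delta$. All resonant indices belong to one eigenvalue. We denote by $\sum'$ the sum over the nonresonant $j\le N$.

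If $\omega_j\ne\tau$, then~\eqref{forced} gives
\begin{equation}\label{sol}
\xi_j=\frac{-i\tau F_j}{\omega_j^2-\tau^2},\qquad\eta_j=\frac{\omega_jF_j}{\omega_j^2-\tau^2},\qquad F_j=\sum_{s=0}^rf_sc_{sj}.
\end{equation}
Using~\eqref{c1} and $\sum'(\mu_j-\mu)^{-2}\lesssim1$, we obtain
\begin{equation}\label{mass}
{\sum}'\bigl(|\xi_j|^2+|\eta_j|^2\bigr)\le{\sum}'\frac{|F_j|^2}{\mu_j^2(\mu_j-\mu)^2}\lesssim|f_0|^2+\sum_{s=1}^rd_s^2|f_s|^2.
\end{equation}
Moreover,
\begin{equation}\label{out}
c_s^T\xi=\sum_{j\ {\rm resonant}}c_{sj}\xi_j-i\sum_{s'=0}^rH_{ss'}f_{s'},\qquad H_{ss'}(\mu)={\sum}'\,\frac{\mu^2c_{sj}c_{s'j}}{\mu_j^4-\mu^4}.
\end{equation}

{\bf Lemma~3.}
{\em Let $k\le N$ and $s,s'\ge1$. The following estimates are uniform for $|\mu-\mu_k|\le\delta$.

{\rm(a)} $|H_{00}|\lesssim k^{-2}$ and $|H_{0s}|\lesssim d_sk^{-2}$. If $k$ is large enough, then $-H_{00}\gtrsim k^{-2}$.

{\rm(b)} If $l_s,l_{s'}\le1/N$, then $|H_{ss'}|\lesssim kN^{-2}\bigl(1+L\,|\sin(\pi Nl_s)\sin(\pi Nl_{s'})|\bigr)$.

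{\rm(c)} If $l_1=d$ is small enough and $k=\lfloor1/d\rfloor$, then $|c_{1k}|\lesssim d$ and $-H_{11}\gtrsim d$.

{\rm(d)} If $l_1=d\le1/N$ and $k=N$, then $-H_{11}\gtrsim Nd^2+Lc_{1N}^2/N$.}

\medskip
{\bf Proof.}
We have $\mu\asymp k$, and $|\mu_j^4-\mu^4|\asymp(j+k)^3|j-k|$ for nonresonant $j$.

(a) The upper bounds follow from~\eqref{c1} and $\sum_{j\ne k}j^{-2}|j-k|^{-1}\lesssim1/k$. In $H_{00}$, the terms with $j>k$ add up to $O(k^{-6})$, and the terms with $j<k$ are nonpositive. By~\eqref{c2}, there is a fixed $j$ with $c_{0j}\neq0$. For large $k$, its term is at most $-c_{0j}^2/\mu^2$.

(b) By~\eqref{c1}, the $j$-th term is $O\bigl(k^2j^2N^{-2}(j+k)^{-3}|j-k|^{-1}\bigr)$. This settles the case $k<2j_0$. It also shows that the terms with $|j-k|>k/2$ always add up to $O(kN^{-2})$.

Let $k\ge2j_0$, $0<|j-k|\le k/2$, and $\chi(x)=\sin(xl_s)\sin(xl_{s'})$. Then $|\chi(x)|\le x^2N^{-2}$ and $|\chi'(x)|\le2xN^{-2}$. Hence the function $\mu^2\chi(x)/((x+\mu)(x^2+\mu^2))$ has derivative $O(N^{-2})$ for $x\asymp k$. In view of~\eqref{c3}, the $j$-th term equals
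$$
\frac{\chi(\mu)}{4\mu}\cdot\frac{A_j^2}{\mu_j-\mu}+O(N^{-2}).
$$
The remainders add up to $O(kN^{-2})$. We have $(\mu_j-\mu)^{-1}=(\pi(j-k))^{-1}+O((j-k)^{-2})$. By Lemma~1(iii), the sums of $A_j^2-2$ over subintervals of $[k/2,3k/2]$ are bounded. Summation by parts on each side of $k$ gives
$$
\sum\frac{A_j^2}{\mu_j-\mu}=\frac2\pi\sum\frac1{j-k}+O(1)=O\Bigl(1+\ln\frac N{N-k+1}\Bigr),
$$
where both sums are taken over $0<|j-k|\le k/2$, $j\le N$. For $k\le N/2$, we conclude by using $|\chi(\mu)|\lesssim k^2N^{-2}$. For $k>N/2$, we use $|\chi(\mu)|\le|\chi(\pi N)|+O((N-k+1)/N)$ and the boundedness of $x\ln(1/x)$ on $(0,1]$.

(c) We have $\mu_jd=\pi+O(d(1+|j-k|))$. By~\eqref{c3}, $|c_{1j}|\lesssim d(1+|j-k|)$ for $j\ge k/2$, which includes the first assertion. Put $T_j=\mu^2c_{1j}^2/(\mu_j^4-\mu^4)$ for all $j\ge1$, $j\neq k$. Since $T_j\ge0$ for $j>N$, we have $H_{11}\le\sum_{j\ne k}T_j$. Using the above bound for $k/2\le j\le2k$, and $|c_{1j}|\lesssim1$ otherwise, we get
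$$
|T_j|\lesssim d^2(1+jd)^{-4}.
$$
As $d\to0$, uniformly for $jd$ in compact subsets of $(0,\infty)\setminus\{1\}$,
$$
d^{-2}T_j=A_j^2\,\frac{\sin^2\pi jd}{\pi^2((jd)^4-1)}+o(1).
$$
By Lemma~1(iii), the measure with masses $dA_j^2$ at the points $jd$ converges vaguely on $(0,\infty)$ to twice the Lebesgue measure. Therefore
$$
\frac1d\sum_{j\ne k}T_j\to\frac1{\pi^2}\int_0^\infty\Bigl(\frac{\sin^2\pi x}{x^2-1}-\frac{\sin^2\pi x}{x^2+1}\Bigr)dx=-\frac{1-\E^{-2\pi}}{4\pi}<0.
$$
Here the first fraction has integral zero, by partial fractions and periodicity, and the second has integral $\frac\pi4(1-\E^{-2\pi})$.

(d) All terms are now nonpositive, and
$$
-H_{11}\gtrsim\frac1N\sum_{j<N}\frac{c_{1j}^2}{N-j}.
$$
For $N/4\le j\le N/2$, formula~\eqref{c3} gives $|c_{1j}|\gtrsim Nd$. Hence $-H_{11}\gtrsim Nd^2$, which suffices if $|c_{1N}|\le Nd/\sqrt L$. Suppose that $|c_{1N}|>Nd/\sqrt L$. For $N-\sqrt N\le j<N$, we have $|\sin\mu_jd-\sin\mu_Nd|\lesssim\sqrt N\,d=o(|c_{1N}|)$. Thus $|c_{1j}|\gtrsim|c_{1N}|$ by~\eqref{c3}, and these indices give $-H_{11}\gtrsim Lc_{1N}^2/N$.
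$\square$

\medskip
The lower bounds for $-H_{ss}$ allow us to cancel the reading of a sensor by a small force.

\medskip
{\bf Lemma~4.}
{\em Let $j_0\le k\le N$ and $0\le s\le r$. Assume that $H_{ss}\le-h<0$ on $[\mu_k-\delta,\mu_k]$ and $c_{sk}^2\le\delta kh$. Then there is a forced oscillation with resonant index $k$ such that}
$$
\xi_k=1,\qquad c_s^T\xi=0,\qquad|f_s|\le|c_{sk}|/h,\qquad f_{s'}=0\quad(s'\ne s).
$$

{\bf Proof.}
If $c_{sk}=0$, take $\tau=\omega_k$, $f=0$, and the free oscillation in the $k$-th mode. Otherwise consider the function $\mu^2c_{sk}^2/(\mu_k^4-\mu^4)+H_{ss}(\mu)$. It tends to $+\infty$ as $\mu\uparrow\mu_k$. At $\mu=\mu_k-\delta\ge k$, it is at most $c_{sk}^2/(4k\delta)-h<0$. So it has a zero $\mu$ in between. Define $e$ by~\eqref{sol} with only $f_s$ nonzero, and normalize by $\xi_k=1$. Then $c_s^T\xi=0$, and~\eqref{out} gives $c_{sk}=iH_{ss}f_s$.
$\square$

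\section{Optimal observer design}
We first show that the gains cannot be too large, and that gauges far from the hinges give a slow observer.

\medskip
{\bf Lemma~5.}
{\em For all positions and gains,
\begin{equation}\label{static}
\sigma\gamma_0\lesssim1,\qquad\sigma\gamma_sd_s^2\lesssim1\quad(s\ge1).
\end{equation}
If $r\ge1$ and $d=\min_sd_s$, then $\sigma\lesssim d^{-1}N^{-1/(r+1)}$.}

\medskip
{\bf Proof.}
Apply Lemma~2 to the forced oscillation with $\tau=0$, $\xi=0$, $\eta=\Omega^{-1}c_s$, and the single force $f_s=1$. This gives $\sigma\gamma_s\|\Omega^{-1}c_s\|^2\lesssim1$. By~\eqref{c2}, $\|\Omega^{-1}c_0\|\gtrsim1$.

The functions $W_j''(x)/(x(1-x))$ extend continuously to $[0,1]$, and they have no common zero there. Indeed, $\sin\pi x$ belongs to the domain of $\cal L$, so its eigenfunction expansion converges in $H^4(0,a)$ and $H^4(a,1)$. A common zero would then be a zero of the continuous extension of $(\sin\pi x)/(x(1-x))$, which is positive. By compactness, finitely many of these functions already have no common zero. Hence $\|\Omega^{-1}c_s\|\gtrsim d_s$, and~\eqref{static} follows.

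The free oscillation in the $k$-th mode gives, by Lemma~2,
\begin{equation}\label{free}
\sigma\lesssim\sum_{s=0}^r\gamma_sc_{sk}^2,\qquad k=1,\dots,N.
\end{equation}
By Dirichlet's theorem on simultaneous approximation~\cite{Cassels}, there is an integer $1\le q\le N/j_0$ for which $\dz{qa}$ and all $\dz{ql_s}$ are $O(N^{-1/(r+1)})$. Take $k=j_0q$. Then~\eqref{c2}, \eqref{static}, and~\eqref{free} yield $\sigma^2\lesssim d^{-2}N^{-2/(r+1)}$.
$\square$

\medskip
The position of the shaker enters the main result through the distance from $a$ to the fractions with denominator at most $n$. Put
$$
D_n=\min_{1\le k\le n}\frac{\dz{ka}}k,\qquad J=J_N=\max\bigl\{n\ge1:\ n^3\le D_n^2\sqrt L\,\bigr\}.
$$
Since $D_1>0$ and $D_n\le1/n$, the number $J$ is well defined for large $N$, and $1\le J\le L^{1/10}$.

\medskip
{\bf Theorem~1.}
{\em Let $a\in(0,1)$, $m>0$, and $\varkappa>0$. Then, for all sufficiently large $N$,
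$$
\sigma_N(0)\asymp\frac{D_N^2}{N^2},\qquad\sigma_N(1)\asymp\frac{J_N}{\sqrt{\ln N}},\qquad\sigma_N(r)\asymp1\quad\text{for each fixed }r\ge2.
$$
For $r=0,1,2$, these orders are attained by the following designs:}
\begin{align}
r=0:&\quad\gamma_0=N^2;\label{des0}\\
r=1:&\quad l_1=\frac1N\Bigl(1-\frac1{\sqrt{\ln N}}\Bigr),\quad\gamma_0=J_N^2,\quad\gamma_1=\frac{N^2}{J_N\sqrt{\ln N}};\label{des1}\\
r=2:&\quad l_1=\frac1N,\quad l_2=\frac1{2N},\quad\gamma_0=\gamma_2=1,\quad\gamma_1=N^2.\label{des2}
\end{align}

{\bf Proof.}
The upper bound for $r\ge2$ is contained in Lemma~2. In Steps 1 and 2, we take $r\le1$ with an arbitrary position and arbitrary gains, and we may assume that $\sigma>0$. Put $d=d_1$ and $g=\gamma_1d^2$ if $r=1$, and $g=0$ if $r=0$.

\smallskip
{\em Step 1. The limitation of the displacement sensor.}
By~\eqref{free} and~\eqref{c1},
$$
\sigma\lesssim\gamma_0c_{0k}^2+gk^2.
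$$
By Lemma~3(a), there is a constant $j_1\ge j_0$ such that Lemma~4 applies for $j_1\le k\le N$ with $s=0$ and $h\asymp k^{-2}$. The resulting oscillation has $\|e\|\ge1$ and $|f_0|\lesssim k^2|c_{0k}|\lesssim1$. If $r=1$, then $|c_1^T\xi|\lesssim kd$ by~\eqref{out}. Lemma~2 gives
$$
\sigma\lesssim k^4c_{0k}^2/\gamma_0+gk^2.
$$
Since $\min(\gamma_0,k^4/\gamma_0)\le k^2$, the two estimates and~\eqref{c2} imply $\sigma\lesssim\dz{ka}^2k^{-4}+gk^2$. The ratio $\dz{ka}/k$ does not increase when $k$ is replaced by a multiple. So the minimum $D_n$ is attained at some $k\in(n/2,n]$, and
\begin{equation}\label{low}
\sigma\lesssim D_n^2n^{-2}+gn^2,\qquad2j_1\le n\le N.
\end{equation}
With $n=N$, this is the upper bound for $r=0$.

\smallskip
{\em Step 2. The limitation of a single gauge.}
We claim that, for $r=1$,
\begin{equation}\label{high}
\sigma\lesssim\frac1{gL}+\frac1{\sqrt L}.
\end{equation}
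If $d\ge L^{-1/2}$, this follows from Lemma~5. Let $d<L^{-1/2}$. After a reflection of the beam, we may assume that $l_1=d$. Take $k=\min(N,\lfloor1/d\rfloor)\gtrsim\sqrt L$ and apply Lemma~4 with $s=1$.

If $d>1/N$, we use Lemma~3(c) and take $h\asymp d$. Then $c_{1k}^2\lesssim1/L$ and $kh\asymp1$, so Lemma~4 applies and gives $|f_1|\lesssim1$. If $d\le1/N$, we use Lemma~3(d) and take
$$
h\asymp Nd^2+Lc_{1N}^2/N\ge2d\sqrt L\,|c_{1N}|.
$$
Then $Nh\gtrsim Lc_{1N}^2$, so Lemma~4 applies again. In both cases, $|f_1|\lesssim1/(d\sqrt L)$.

By~\eqref{out} and Lemma~3(a), $|c_0^T\xi|\lesssim k^{-3}+dk^{-2}|f_1|\lesssim1/L$. Lemma~2 and~\eqref{static} now give
$$
\sigma\lesssim\frac1{gL}+\frac{\gamma_0}{L^2}\lesssim\frac1{gL}+\frac1{\sigma L^2},
$$
which implies~\eqref{high}.

Take $n=\max(J+1,2j_1)\asymp J$. The definition of $J$ gives $D_n^2n^{-2}<n/\sqrt L$. Combining~\eqref{low} and~\eqref{high}, we obtain the upper bound for $r=1$:
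$$
\sigma\lesssim\frac n{\sqrt L}+\min\Bigl(gn^2,\frac1{gL}\Bigr)\le\frac{2n}{\sqrt L}.
$$

{\em Step 3. Reduction of the lower bounds to the resonant mode.}
Consider one of the designs~\eqref{des0}--\eqref{des2}, and let $\sigma_*$ be $D_N^2/N^2$, $J/\sqrt L$, or $1$, respectively. We may assume that $\sigma_*>0$. By Lemma~2, it suffices to prove that $P\gtrsim\sigma_*$ for every forced oscillation with $\|e\|=1$.

We have $|f_s|^2\le\gamma_sP$ and $|c_s^T\xi|^2\le P/\gamma_s$. In each of the designs, $\gamma_0+\sum_{s\ge1}\gamma_sd_s^2\lesssim1/\sigma_*$. So the left-hand side of~\eqref{mass} is $O(P/\sigma_*)$, and we are done if it is at least $1/2$. Otherwise there is a resonant index $k$. For resonant $j$, we have $|\eta_j|=\omega_j|\xi_j|/\tau\asymp|\xi_j|$, so the sum of $|\xi_j|^2$ over these indices is of order $1$. By~\eqref{out},
\begin{equation}\label{Y}
Y_s:=\Bigl|\sum_{j\ {\rm resonant}}c_{sj}\xi_j\Bigr|\le\sqrt P\,\Bigl(\gamma_s^{-1/2}+\sum_{s'=0}^r\gamma_{s'}^{1/2}|H_{ss'}|\Bigr).
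\end{equation}
If $\lambda_k$ is simple, then $Y_s\asymp|c_{sk}|$.

If an eigenfunction $W$ vanishes at $a$, then $W'''$ has no jump. So $W$ is a multiple of $\sin\pi nx$ with $na\in\mathbb Z$, and $W'''(0)\ne0$. This has two consequences. First, for irrational $a$, all eigenvalues are simple and all $c_{0k}$ are nonzero. With~\eqref{c2}, this gives
\begin{equation}\label{irr}
Y_0\gtrsim D_nk^{-2}\qquad(a\notin\mathbb Q,\ 1\le k\le n).
\end{equation}
Second, for every $a$, the map $W\mapsto(W(a),W'''(0))$ is injective on each eigenspace. In~\eqref{des1} and~\eqref{des2}, $Nc_{1j}\to W_j'''(0)/\omega_j$ as $N\to\infty$. Hence, for large $N$,
\begin{equation}\label{first}
Y_0+NY_1\gtrsim1\qquad(r\ge1,\ k<j_0).
\end{equation}
This holds for any fixed $j_0$. We take $j_0$ so large that the remainder in~\eqref{c3} is absorbed in the lower bounds below, and not smaller than the denominator of $a$ if $a$ is rational.

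\smallskip
{\em Step 4. No gauges.}
For rational $a$ and large $N$, we have $\sigma_*=0$. For irrational $a$, estimates~\eqref{Y}, \eqref{irr}, and Lemma~3(a) give
$$
D_Nk^{-2}\lesssim\sqrt P\,(N^{-1}+Nk^{-2})\le2\sqrt P\,Nk^{-2}.
$$
Hence $P\gtrsim\sigma_*$.

\smallskip
{\em Step 5. One gauge.}
Put $g_*=1/(J\sqrt L)$, so that $\gamma_1=g_*N^2$ and $1\le J\le g_*^{-1/2}$. Since $\sin^2(\pi Nl_1)\le\pi^2/L$, Lemma~3(b) gives $|H_{11}|\lesssim kN^{-2}$. With Lemma~3(a), estimate~\eqref{Y} becomes
\begin{equation}\label{Y1}
Y_0\lesssim\sqrt P\,(J^{-1}+Jk^{-2}),\qquad NY_1\lesssim\sqrt P\,\bigl(g_*^{-1/2}+g_*^{1/2}k\bigr).
\end{equation}

Let $k\ge\max(J,j_0)$ and $\varepsilon=\max(1-k/N,L^{-1/2})$. We have $\mu_kl_1\asymp k/N$ and $\pi-\mu_kl_1\ge\pi\varepsilon$. Since $\sin x\asymp x(\pi-x)$ on $[0,\pi]$, formula~\eqref{c3} gives $NY_1\gtrsim k\varepsilon$. Moreover, $k\varepsilon\ge\frac12\min(k,N/\sqrt L)\ge J/2$. Therefore
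$$
P\gtrsim\min\Bigl(g_*k^2\varepsilon^2,\frac{\varepsilon^2}{g_*}\Bigr)\gtrsim\min\Bigl(g_*J^2,\frac1{g_*L}\Bigr)=\sigma_*.
$$

Let $k<\max(J,j_0)$. If $a$ is irrational, then $J_N\to\infty$, so $k\le J$ for large $N$. By~\eqref{irr} and~\eqref{Y1}, $P\gtrsim D_J^2/J^2\ge J/\sqrt L$. If $a$ is rational, then $J$ is smaller than its denominator, so $k<j_0$. By~\eqref{first} and~\eqref{Y1}, $P\gtrsim g_*\asymp\sigma_*$.

\smallskip
{\em Step 6. Two or more gauges.}
In~\eqref{des2}, $\sin(\pi Nl_1)=0$. Lemma~3(b) gives $|H_{11}|+|H_{12}|\lesssim kN^{-2}$ and $|H_{22}|\lesssim L/N$. By~\eqref{Y} and Lemma~3(a),
$$
Y_0\lesssim\sqrt P,\qquad NY_1\lesssim k\sqrt P,\qquad Y_2\lesssim\sqrt P.
$$
For $k<j_0$, we use~\eqref{first}. By~\eqref{c3}, we have $NY_1\gtrsim k$ for $j_0\le k\le N/2$, and $Y_2\gtrsim1$ for $N/2<k\le N$. In all cases, $P\gtrsim1$.

Finally, an additional gauge with a sufficiently small gain changes $\sigma$ arbitrarily little. Hence $\sigma_N(r)\ge\sigma_N(2)$ for $r>2$.
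$\square$

\medskip
{\bf Corollary.}
{\em For every $a\in(0,1)$ and large $N$, $(\ln N)^{-1/2}\lesssim\sigma_N(1)\lesssim(\ln N)^{-2/5}$. More precisely:

{\rm(i)} if $a$ is rational, then $\sigma_N(0)=0$ and $\sigma_N(1)\asymp(\ln N)^{-1/2}$;

{\rm(ii)} if $a$ is badly approximable, that is, $\inf_{k\ge1}k\dz{ka}>0$, then $\sigma_N(0)\asymp N^{-6}$ and $\sigma_N(1)\asymp(\ln N)^{-3/7}$;

{\rm(iii)} for almost every $a$, $\sigma_N(0)=N^{-6+o(1)}$ and $\sigma_N(1)=(\ln N)^{-3/7+o(1)}$.}

\medskip
{\bf Proof.}
The general bounds follow from $1\le J\le L^{1/10}$. In case (i), $D_n=0$ for large $n$, and $J$ is bounded. In case (ii), $D_n\gtrsim n^{-2}$. Dirichlet's theorem gives a $k\le n$ with $\dz{ka}\le1/n$, and necessarily $k\gtrsim n$. Hence $D_n\asymp n^{-2}$ and $J\asymp L^{1/14}$. By the Borel--Cantelli lemma, almost every $a$ satisfies $\inf_kk^{1+\varepsilon}\dz{ka}>0$ for all $\varepsilon>0$. The same argument then gives $D_n=n^{-2+o(1)}$ and $J=L^{1/14+o(1)}$.
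$\square$

\medskip
{\em Remark.}
By~\eqref{decay}, the rates of Theorem~1 hold, up to the factor $\alpha$, in the energy norm with the overshoot constant $\E^{\pi/2}$. So the large gains cause no peaking. In the numerical example of~\cite{ZK2021}, $a=1.4/1.875=56/75$. It falls under case (i): the shaker displacement does not detect the mode $\sin75\pi x$.

\section{Influence of the neglected modes}
The gain $\gamma_1=N^2$ in~\eqref{des2} could be expected to amplify the modes that are absent from the Galerkin model. To examine this, consider a free motion of the whole beam with finite energy:
$$
\omega_jq_j(t)=\re(\zeta_j\E^{i\omega_jt}),\quad j\ge1,\qquad\sum_{j=1}^\infty|\zeta_j|^2<\infty.
$$
We use the direct Ingham inequality~\cite{Ingham}. For uniformly separated real numbers $\tau_n$ and vectors $u_n$ of a Hilbert space, it states that
\begin{equation}\label{ingham}
\int_T^{T+1}\Bigl\|\sum_nu_n\E^{i\tau_nt}\Bigr\|^2dt\le C\sum_n\|u_n\|^2,
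\end{equation}
where $C$ depends only on the separation. By~\eqref{c1}, the exact outputs $y_s=\sum_{j=1}^\infty c_{sj}\omega_jq_j$ are therefore locally square integrable.

\medskip
{\bf Theorem~2.}
{\em Let $N$ be large, and let the observer~\eqref{observer} with the design~\eqref{des2} be driven by the exact outputs of a free motion with finite energy. Then, for any initial state of the observer, its error on the first $N$ modes satisfies}
$$
\limsup_{T\to+\infty}\int_T^{T+1}\|e(t)\|^2dt\lesssim\frac1N\sum_{j>N}|\zeta_j|^2.
$$

{\bf Proof.}
For $j>N$, put $v^j=(\sqrt{\gamma_s}\,c_{sj})_{s=0}^2$ and $u^j=(i\omega_j-{\cal A})^{-1}Gv^j$. The error satisfies
$$
\dot e={\cal A}e-\sum_{j>N}Gv^j\re(\zeta_j\E^{i\omega_jt}).
$$
One solution is $-\re\sum_{j>N}\zeta_j\E^{i\omega_jt}u^j$. This series converges uniformly, because $j^2\|u^j\|$ is bounded for fixed $N$. By Theorem~1, all other solutions approach this one. In view of~\eqref{ingham}, it suffices to prove that $\|u^j\|^2\lesssim1/N$.

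The vector $u^j$ solves~\eqref{ev} with $\tau=\omega_j$ and $v=v^j$, and there are no resonant indices. The matrix $M=(-\sqrt{\gamma_s\gamma_{s'}}\,H_{ss'})_{s,s'=0}^2$ is positive semidefinite, since $\tau>\omega_N$. By~\eqref{out}, $v=-(I-iM)\phi$, with $\phi$ as in the proof of Lemma~2. Formulas~\eqref{sol} give
$$
\|u^j\|^2=\sum_{n=1}^N\frac{(\tau^2+\omega_n^2)|F_n|^2}{(\tau^2-\omega_n^2)^2}\le\frac{\langle M\phi,\phi\rangle}{\tau-\omega_N}
=\frac{\langle M(I+M^2)^{-1}v,v\rangle}{\tau-\omega_N}\le\frac{2\langle(I+M)^{-1}v,v\rangle}{\tau-\omega_N}.
$$
By~\eqref{c1}, $M_{00}+M_{22}\lesssim\sum_{n\le N}(j(j-n))^{-1}\le1$. For $x\in\mathbb C^3$, the triangle inequality for the seminorm defined by $M$ yields
$$
M_{11}|x_1|^2\le3\bigl(\langle Mx,x\rangle+M_{00}|x_0|^2+M_{22}|x_2|^2\bigr).
$$
Hence $I+M\gtrsim{\rm diag}(1,M_{11},1)$ in the sense of quadratic forms. By~\eqref{c3}, $M_{11}\ge N^2\|c_1\|^2/\tau\gtrsim N^3/j^2$ and $|c_{1j}|\lesssim\min(1,(j-N)/N)\lesssim(j-N)/j$. Since $\tau-\omega_N\asymp j(j-N)$, we conclude that
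$$
\|u^j\|^2\lesssim\frac{1+j^2c_{1j}^2/N}{j(j-N)}\lesssim\frac1N.\qquad\square
$$

\section{Conclusions and future work}
We have determined the order of the best convergence rate in the family of $N$-mode observers of~\cite{ZK2021}, for every fixed number of strain gauges and every position of the shaker. Together with the displacement sensor, one gauge reduces the loss of speed to a power of $\ln N$, and two gauges remove it. For free motions, the two-gauge design also attenuates the neglected modes in the steady mean square sense.

The results are asymptotic, and the constants have not been evaluated. They concern ideal point gauges without measurement noise. The upper bounds apply to the gain structure~\eqref{observer} and not to arbitrary pole placement. Two directions remain open: the dependence of $\liminf_{N\to\infty}\sigma_N(r)$ on large $r$, and the corresponding optimization problem for gauges of finite length.

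\begin{thebibliography}{99}
\small
\bibitem{ZK2021} A.~Zuyev, J.~Kalosha, Observer design for a flexible structure with distributed and point sensors, {\em Proc. Inst. Appl. Math. Mech. NAS Ukraine} 35(2) (2021), 125--136; arXiv:2112.08737.

\bibitem{ZK2022} A.~Zuyev, J.~Kalosha, A dynamic observer for a class of infinite-dimensional vibrating flexible structures, arXiv:2211.01918.

\bibitem{ZK2024} A.~Zuyev, J.~Kalosha, Polynomial convergence of an observer for an infinite-dimensional oscillating system, arXiv:2410.00989.

\bibitem{AT2000} K.~Ammari, M.~Tucsnak, Stabilization of Bernoulli--Euler beams by means of a pointwise feedback force, {\em SIAM J. Control Optim.} 39 (2000), 1160--1181.

\bibitem{CPSST} R.~Chill, L.~Paunonen, D.~Seifert, R.~Stahn, Yu.~Tomilov, Non-uniform stability of damped contraction semigroups, arXiv:1911.04804.

\bibitem{CKMWW} G.~Chen, S.\,G.~Krantz, D.\,W.~Ma, C.\,E.~Wayne, H.\,H.~West, The Euler--Bernoulli beam equation with boundary energy dissipation, in: {\em Operator Methods for Optimal Control Problems}, Marcel Dekker, 1987, 67--96.

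\bibitem{AC2017} K.~Ammari, C.~Castro, Numerical approximation of the best decay rate for some dissipative systems, arXiv:1707.09155.

\bibitem{TV2025} N.~Truhar, K.~Veseli\'c, Damping optimization of discrete mechanical systems -- rod/string model, arXiv:2505.15640.

\bibitem{TT2026} J.~Tamba\v{c}a, N.~Truhar, Optimal placement and tuning of pointwise dampers for vibrating strings via a Lyapunov framework, arXiv:2606.17748.

\bibitem{KH2005} S.~Krenk, J.\,R.~H{\o}gsberg, Damping of cables by a transverse force, {\em J. Eng. Mech.} 131 (2005), 340--348.

\bibitem{MJ2007} J.\,A.~Main, N.\,P.~Jones, Vibration of tensioned beams with intermediate damper. II: Damper near a support, {\em J. Eng. Mech.} 133 (2007), 379--388.

\bibitem{KZB2021} J.~Kalosha, A.~Zuyev, P.~Benner, On the eigenvalue distribution for a beam with attached masses, in: {\em Stabilization of Distributed Parameter Systems: Design Methods and Applications}, Springer, 2021, 43--56.

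\bibitem{BN1999} N.-E.~Benamara, N.~Nikolski, Resolvent tests for similarity to a normal operator, {\em Proc. London Math. Soc.} 78 (1999), 585--626.

\bibitem{Wei} D.~Wei, Diffusion and mixing in fluid flow via the resolvent estimate, arXiv:1811.11904.

\bibitem{Cassels} J.\,W.\,S.~Cassels, {\em An Introduction to Diophantine Approximation}, Cambridge University Press, 1957.

\bibitem{Ingham} A.\,E.~Ingham, Some trigonometrical inequalities with applications to the theory of series, {\em Math. Z.} 41 (1936), 367--379.
\end{thebibliography}

\end{document}
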